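# The Price of Exploring on a Schedule in Multi-player Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-player and multiplayer bandit policies that explore within a budget fixed in advance and otherwise commit to arms for long stretches. The policies $\mathtt{E^3}$ and $\mathtt{dE^3}$ of Nayyar, Kalathil and Jain are of this kind. Without knowing the gap $\Delta$, they achieve regret arbitrarily close to $O(\log T)$, plus an additive constant that is enormous for small $\Delta$. We determine how small this constant can be, and find a threshold. With $\log T(\log\log T)^p$ exploration slots and $p\le2$, it is doubly exponential in a power of $1/\Delta$ for every such policy, even a centralized one that uses all past rewards. For $p>2$ the best constant drops to $\exp\Theta(\Delta^{-2/(p-2)})$. A polynomial constant is possible exactly when the budget is at least $\log^{1+\delta}T$ for some $\delta>0$. With that budget and the timetable of $\mathtt{dE^3}$, the best constant for $M$ players and $N$ arms is $2^{\Theta(MN)}\Delta^{-1-2/\delta}$, and the best worst-case regret has order $T^{(2+\delta)/(2+2\delta)}$.

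## I. Introduction

A bandit policy must divide its time between learning about the arms and playing the one that looks best. Lai and Robbins [2] showed that the resulting regret is at least logarithmic in the horizon $T$, and index policies such as $\mathtt{UCB_1}$ [3] attain this order. These policies let the data decide how much to explore.

That freedom is awkward when several players share the arms and coordination is costly. It is simpler to agree on a schedule beforehand, as in the deterministic sequencing of Vakili, Liu and Zhao [4]. Nayyar, Kalathil and Jain [1] used this idea for players who value the arms differently. Their policies alternate short exploration phases with exploitation phases of doubling length. Later multiplayer policies adopted the same design [5], [6].

When the gap $\Delta$ is unknown, the regret bound in [1] has two parts. One is the exploration budget, which may be any function growing faster than $\log T$. The other is an additive constant, which is exponential in $\Delta^{-2/\delta}$ for the budget $\log^{1+\delta}T$. Two questions follow. Is this constant forced by the schedule, or only by the rule used to choose arms? And what is lost as the budget approaches $\log T$?

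The table gives the answers for fixed $M$ and $N$.

| Exploration budget | Constant of $\mathtt{dE^3}$ | Best possible constant |
|---|---|---|
| $O(\log T)$ | infinite | infinite |
| $\log T(\log\log T)^p$, $0<p\le2$ | $\exp\exp\Theta(\Delta^{-2/p})$ | $\exp\exp\Theta(\Delta^{-2/p})$ |
| $\log T(\log\log T)^p$, $p>2$ | $\exp\exp\Theta(\Delta^{-2/p})$ | $\exp\Theta(\Delta^{-2/(p-2)})$ |
| $\log^{1+\delta}T$ | $\exp\Theta(\Delta^{-2/\delta})$ | $\Theta(\Delta^{-1-2/\delta})$ |

The upper bounds hold for all small $\Delta$. The lower bounds hold, for each policy, along a sequence $\Delta\to0$.

Thus the simple rule of [1] is essentially optimal up to the budget $\log T(\log\log T)^2$. In the last two rows a different rule removes one exponential. The threshold is an instance of quasi-analyticity. Below it, unless the constant is huge, a positive probability of abandoning an arm spreads from instances where the arm is bad to instances where it is best.

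Section II defines the class of policies, and Section III reviews earlier results. Section IV states the lower bounds and the policy that matches them. The proofs are in the appendices.

## II. Model and problem formulation

### A. Players, arms and regret

There are $M\ge1$ players and $N\ge\max\{M,2\}$ arms. A pair $e=(i,j)$ of a player and an arm is an *edge*. Its rewards $S_e(t)\in[0,1]$ are i.i.d. with unknown mean $\mu_e$, independently across edges. In each slot the players make an *assignment*, in which each selects an arm or stays idle. A player alone on an arm receives and observes its reward. All others receive zero.

A *matching* $k$ gives the players distinct arms, and has value $\mu(k)=\sum_{e\in k}\mu_e$. Let $\mu^*$ be the largest value. The *gap* of an assignment is $\mu^*$ minus its expected reward, and $\Delta_{\min}$ is the least positive gap of a matching. The regret on an instance $\nu$ is
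$$\mathcal R_\nu(T)=T\mu^*-\mathbb E[\text{reward in slots }1,\dots,T]+C\,\mathbb E[m(T)].$$
As in [1], $m(T)$ counts rounds of communication, each of cost $C$.

Our lower bounds hold with $C=0$, so the players may pool everything they observe. They use only Bernoulli instances with a unique optimal matching. Policies do not know $T$. Logarithms are to base 2.

### B. Phased policies

A *schedule* is a nondecreasing sequence of positive integers $\gamma_1,\gamma_2,\dots$ that is bounded by a polynomial in the index.

The *timetable* of $\mathtt{dE^3}$ consists of epochs $l=1,2,\dots$. Epoch $l$ has an exploration phase of $MN\gamma_l$ slots, followed by an exploitation phase of $2^l$ slots. A policy *follows the timetable* if it holds one assignment throughout each exploitation phase. It may do anything in the exploration phases. Since $l\approx\log t$, the schedule $\gamma_l=\lceil l^\delta\rceil$ gives the budget $\log^{1+\delta}T$.

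Our main lower bound covers a much larger class.

**Definition 1.** Consider a policy that cuts time into consecutive intervals. At the first slot $t$ of an interval it chooses the length of the interval and an assignment to hold during it. These choices may be random and may depend on the whole past. Fix $\beta\in(0,1]$ and $G\ge1$. The interval is a *commitment* if its length is at least $t^\beta$. The policy is *$\gamma$-phased* if, for every $l\ge1$, at most $Gl\gamma_l$ of the first $2^l$ slots lie outside commitments.

Only the amount of exploration is fixed in advance. Its timing may be adaptive. Every policy that follows the timetable is $\gamma$-phased, with $\beta=1/2$ and a suitable $G$.

### C. The additive constant

**Definition 2.** A policy *attains* a nonincreasing function $B:(0,1]\to[0,\infty)$ if there is a polynomial $P$ such that
$$\mathcal R_\nu(T)\le \frac{P(\log T)}{\Delta}+B(\Delta)\tag{1}$$
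for all $T$, all $\Delta$ and all instances with $\Delta_{\min}\ge\Delta$.

The first term is deliberately generous, which strengthens the lower bounds. The results are expressed through
$$\sigma(l)=\sum_{i\ge0}\gamma_{4^il}^{-1/2},\qquad \ell(x)=\min\{l:\gamma_l^{-1/2}\le x\},\qquad \ell^*(x)=\min\{l:\sigma(l)\le x\}.$$
By Cauchy condensation, $\sigma$ is finite exactly when
$$\sum_{l\ge1}\frac1{l\sqrt{\gamma_l}}<\infty.\tag{2}$$
If (2) fails, then $\ell^*=\infty$.

## III. Prior work

### A. Policies

The policy $\mathtt{dE^3}$ samples every edge $\gamma_l$ times in exploration phase $l$. It then plays the best matching for the exploration sample means. For $\gamma_l\to\infty$, Theorems 1(ii) and 2(ii) of [1] bound the regret of all exploitation phases by a constant. For one player and the budget $\log^{1+\delta}T$, the constant given there is $N\Delta_{\max}2^{(4/\Delta_{\min}^2)^{1/\delta}}$, where $\Delta_{\max}$ is the largest gap.

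Boursier, Kaufmann, Mehrabian and Perchet [7] pointed out a similar exponential dependence in [6]. They obtained regret $O(M^3N\log T/\Delta_{\min})$ when the optimal matching is unique. Shi, Xiong, Shen and Yang [8] obtained $\tilde O(M^2N\log T/\Delta_{\min})$ in general. These policies put no advance cap on exploration, so our lower bounds separate them from phased policies.

### B. Lower bounds

The closest lower bounds concern decisions that depend only on exploration data. They include the bounds for exploration-separated policies [9], simple regret [10] and explore-then-commit policies [11]. Their method gives the middle column of the table (Remark 2). It does not apply to policies that learn from their commitments, and the last two rows show that its conclusion can fail for them.

In batched bandits [12], [13], the horizon is known and a batch may be split among arms. Qiao and Wu [14] study batch structures that are imposed on the learner. We know of no earlier lower bound for the class in Definition 1.

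Our lower bound iterates the change of measure of [2]. Condition (2) is analogous to the Denjoy–Carleman and Beurling conditions for quasi-analyticity [15], and the iteration is in the spirit of Bang's real-variable argument [16]. None of these theorems is used in the proof. Our policy takes matching elimination from [7], and the idea of continuing to test past conclusions from Bubeck and Slivkins [17].

## IV. Lower bounds and a matching policy

### A. A lower bound for all phased policies

**Theorem 1.** *Suppose a $\gamma$-phased policy attains $B$. Then $\gamma$ is unbounded, and the following hold.*

*(i) There is $\kappa$, depending only on $\beta$ and $G$, such that for arbitrarily small $\Delta$,*
$$B(\Delta)\ge\min\left\{2^{\ell(\kappa\Delta)/\kappa},\ \frac{\ell^*(\kappa\Delta)}{\kappa\Delta}\right\}.$$
*In particular, the first term is a lower bound whenever (2) fails.*

*(ii) If $B$ is bounded by a polynomial in $1/\Delta$, then $\gamma_l\ge l^\delta$ for some $\delta>0$ and all large $l$.*

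Appendix A contains the proof. The idea is that a good policy eventually stops committing to a bad arm. Late commitments are expensive, so an arm that is abandoned at time $2^l$ is very unlikely to be taken up again. The data available by then allow us to raise its mean by about $\gamma_l^{-1/2}$ while keeping a positive probability of permanent abandonment. We repeat this at $4l,16l,\dots$. If the steps add up to more than the gap, the policy abandons the best arm.

### B. The audited policy $\mathtt{aE^3}$

Assume (2). The policy $\mathtt{aE^3}$ keeps the timetable and the exploration phases of $\mathtt{dE^3}$. It uses early exploitation phases to measure edges accurately. It uses exploration data only to audit those measurements.

Put $L=MN$ and number the edges $e_1,\dots,e_L$. Let $\overline X_e(l)$ be the mean of the exploration samples of $e$ in epochs $1,\dots,l$. Write $\sigma_j=\sigma(4^j)$ and
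$$\varepsilon_s=\min_{j:\,4^j\ge s}\left(4\sigma_j+2^{\,j+1-s/2}\right),\tag{3}$$
and let $j(s)$ be a minimizer. A *stage* is a run of $L$ consecutive epochs, named after its first epoch $s$.

**Algorithm 1: $\mathtt{aE^3}$**

1. **Initialization.** In epochs $l<L$, explore as in step 2 and exploit any matching. At epoch $L$, declare all matchings *active* and begin a stage. From then on, perform steps 2–5 in each epoch $l$.
2. **Exploration phase.** Sample each edge $\gamma_l$ times in round-robin order.
3. **Audit.** If $l=4^{j+1}$, test every stored record $Y_{e,s}$ with $j(s)\le j$ for
$$|Y_{e,s}-\overline X_e(l)|\le\varepsilon_s-2\sigma_j-2\sigma_{j+1}.\tag{4}$$
If a test fails, *restart*: discard all records, make all matchings active, and begin a new stage with this epoch.
4. **Exploitation phase.** In the $i$th epoch of stage $s$, play an active matching containing $e_i$. Store the mean of the first $2^s$ rewards of $e_i$ as the record $Y_{e_i,s}$. If no active matching contains $e_i$, play any active matching.
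5. **Elimination.** At the end of stage $s$, keep the active matchings whose sum $\sum_{e\in k}Y_{e,s}$ is within $2M\varepsilon_s$ of the largest such sum. The next epoch begins a new stage.

Each player audits her own records. One round of communication per epoch suffices to announce the latest record and any failed test.

The tolerance in (4) grows from one audit to the next, by enough to cover the sampling error of both. A record that has passed once is therefore very unlikely to fail later, when a restart would be expensive. The total growth is finite exactly under (2).

**Theorem 2.** *Let $\Delta_{\min}\ge\Delta$, with $\Delta\le1$. Up to time $T$, both $\mathtt{dE^3}$ and $\mathtt{aE^3}$ have regret $O((M^2N\gamma_{\lceil\log T\rceil}+C)\log T)$ from exploration and communication. The total expected regret of their exploitation phases is at most*

*(i) $O(M^2N)\,4^{\ell(\Delta/(2M))}$ for $\mathtt{dE^3}$ with exact matching, if $\gamma$ is unbounded;*

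*(ii) $c\,9^{MN}\,\ell^*(\Delta/(40M))/\Delta$ for $\mathtt{aE^3}$, if (2) holds. Here $c$ depends only on $\gamma$.*

Part (i) is the analysis of [1] with the constant made explicit. Both parts are proved in Appendix B.

**Remark 1.** The two parts match the two terms of Theorem 1(i).

- For $\gamma_l=\lceil\log^p(l+1)\rceil$ we have $\ell(x)=\exp\Theta(x^{-2/p})$, and (2) holds exactly when $p>2$. In that case $\sigma(l)=\Theta(\log^{1-p/2}l)$, so $\ell^*(x)=\exp\Theta(x^{-2/(p-2)})$.
- For $\gamma_l=\lceil l^\delta\rceil$, both $\ell(x)$ and $\ell^*(x)$ are $\Theta(x^{-2/\delta})$.

This gives the last column of the table.

### C. The budget $\log^{1+\delta}T$

On the timetable of [1] we can also determine the dependence on the size of the system, and the worst-case regret.

**Theorem 3.** *Fix $\delta>0$ and $\gamma_l=\lceil l^\delta\rceil$, and consider policies that follow the timetable.*

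*(i) There are $c_\delta,c'_\delta>0$ such that every attained $B$ satisfies*
$$B(\Delta)\ge c_\delta\,2^{MN/7}\,\Delta^{-1-2/\delta}$$
*for all sufficiently small $\Delta$, while $\mathtt{aE^3}$ attains $c'_\delta\,10^{MN}\Delta^{-1-2/\delta}$.*

*(ii) Let $a=(2+\delta)/(2+2\delta)$, and fix $M$, $N$ and $C$. Then $\mathtt{aE^3}$ has $\sup_\nu\mathcal R_\nu(T)=O(T^a)$, and no policy has $\sup_\nu\mathcal R_\nu(T)=o(T^a)$.*

Appendix C contains the proof. The factor $2^{\Theta(MN)}$ arises because $\Theta(MN)$ edges may each need an exploitation phase of their own, and these phases double in length.

By part (ii), a polylogarithmic number of slots controls the exponent of the worst-case regret. For example, $\log^2T$ exploration slots give $T^{3/4}$. The worst-case regret of $\mathtt{dE^3}$ itself is $\Omega(T/\log^{(1+\delta)/2}T)$, by Remark 2.

## V. Conclusion

For phased policies, the $\delta$ in the budget $\log^{1+\delta}T$ of [1] is necessary for any guarantee that is polynomial in the inverse gap. With that budget, a different choice of arms reduces the exponential constant of [1] to the optimal $\Delta^{-1-2/\delta}$. At or below $\log T(\log\log T)^2$, no choice of arms essentially improves on the sample mean.

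Two points remain open. We have not determined the base of the factor $2^{\Theta(MN)}$. Also, for irregular schedules the two terms of Theorem 1(i) may cross infinitely often, and we do not know whether one policy attains their minimum.

## Appendix A. Proof of Theorem 1

### A. Change of measure

**Lemma 1.** *Let two Bernoulli instances, with laws $\mathbb P$ and $\mathbb P'$, differ only on an edge $e$, where their means are $p,p'\in[1/4,3/4]$. Let $E$ be an event determined by the run up to a fixed time. If $e$ is selected at most $n$ times up to that time on $E$, then*
$$\mathbb P'(E)\ge\mathbb P(E)^2\exp(-6n(p-p')^2).$$

*Proof.* Draw the successive samples of $e$ in advance. Then $E$ depends only on the first $n$ of them and on randomness that has the same law in both instances. Let $\Lambda$ be the likelihood ratio $d\mathbb P/d\mathbb P'$ of these $n$ samples. By Cauchy–Schwarz,
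$$\mathbb P(E)^2=(\mathbb E'[\Lambda\mathbf 1_E])^2\le\mathbb P'(E)\left(1+\frac{(p-p')^2}{p'(1-p')}\right)^n.$$
Finally, $p'(1-p')\ge1/6$. ∎

For $0<|x|\le1/4$, define the Bernoulli instance $\nu_x$, with law $\mathbb P_x$, as follows. The edge $e=(1,2)$ has mean $1/2+x$. The edges $(i,i)$ have mean $1/2$, and so does $(2,1)$ if $M\ge2$. All other means are zero.

The optimal matching is unique and $\Delta_{\min}=|x|$. If $x<0$, every assignment that selects $e$ has gap at least $|x|$. If $x>0$, every assignment that does not select $e$ has gap at least $x$.

### B. Late commitments are rare

Fix a $\gamma$-phased policy that attains $B$. For $r\ge1$, let $V_r$ be the event that $e$ is selected in a commitment that meets $(2^r,2^{r+1}]$.

On $V_r$, the edge $e$ is selected in at least $2^{\beta(r-1)}$ of the first $2^{r+2}$ slots. Indeed, either the commitment starts after $2^{r-1}$ and has at least this length, or it covers $(2^{r-1},2^r]$. Markov's inequality and (1) give, for $x\le-\Delta$,
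$$\sum_{r\ge l}\mathbb P_x(V_r)\le\sum_{r\ge l}\frac{P(r+2)/\Delta+B(\Delta)}{\Delta\,2^{\beta(r-1)}}\le\frac{Q(l)(1+B(\Delta))}{\Delta^2\,2^{\beta l}}.\tag{5}$$
Here $Q$ is a polynomial that depends only on $P$ and $\beta$.

### C. Propagation

Put $b=\beta/10$. Define $c_0>0$ by $54(G+1)c_0^2=b\ln2$, and let $d_l=c_0\gamma_l^{-1/2}$. Then $d_l\le1/4$, and $1/d_l$ is bounded by a polynomial in $l$.

**Lemma 2.** *Suppose that*
$$B(d_l)\le2^{\beta l/4}\quad\text{for all large }l.\tag{6}$$
*Then for all large $l_0$ and every $g\in[d_{l_0}/2,1/4]$,*
$$B(g)\le g\,l_0\gamma_{l_0}/8\quad\Longrightarrow\quad c_0\,\sigma(l_0)\le g.$$

*Proof.* Put $n=l_0\gamma_{l_0}$ and $s=\lceil\log^2l_0\rceil<l_0$. For $l_0\le l\le\infty$, let $E_l$ be the event that $e$ is selected at most $n$ times in the first $2^s$ slots and that no $V_r$ with $s\le r<l$ occurs. Write $q_l(x)=\mathbb P_x(E_l)$. These probabilities decrease with $l$.

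For finite $l$, the event $E_l$ is determined by the first $2^l$ slots. On it, $e$ is selected in at most $n+Gl\gamma_l\le(G+1)l\gamma_l$ of them. We use four facts, valid for all $l\ge l_0$ once $l_0$ is large.

**(a)** $q_\infty(-g)\ge1/2$.

Both $1/g$ and $B(g)$ are bounded by a polynomial in $l_0$. So (5) gives $\sum_{r\ge s}\mathbb P_{-g}(V_r)\le1/4$. The probability of more than $n$ selections in the first $2^s$ slots is at most
$$\frac{P(s)}{g^2n}+\frac{B(g)}{gn}\le\frac{4P(s)}{c_0^2l_0}+\frac18\le\frac14.$$

**(b)** If $x\le-d_l$, then $q_\infty(x)\ge q_l(x)-2^{-5bl}$.

This follows from (5) with $\Delta=d_l$ and from (6), since $5b=\beta/2$.

**(c)** $q_l(d_l)\le2^{-5bl}$.

On $E_l$, at least $2^{l-1}$ of the first $2^l$ slots do not select $e$. Hence $d_l2^{l-1}q_l(d_l)\le P(l)/d_l+B(d_l)$, and (6) applies.

**(d)** If $|y-x|\le3d_l$, then $q_l(y)\ge q_\infty(x)^2\,2^{-bl}$.

This is Lemma 1, since $q_l\ge q_\infty$ and $6(G+1)l\gamma_l\cdot9d_l^2=bl\ln2$.

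Now let $l_i=4^il_0$, $x_0=-g$ and $x_{i+1}=x_i+d_{l_i}$. We show by induction that
$$x_i<0\qquad\text{and}\qquad q_\infty(x_i)\ge2^{-bl_i}.$$
The case $i=0$ is (a). Assume the claim for $i$, and write $l=l_i$. By (d), $q_l(y)\ge2^{-3bl}$ whenever $|y-x_i|\le3d_l$.

If $x_i>-2d_l$, this applies to $y=d_l$ and contradicts (c). Therefore $x_{i+1}\le-d_l$, and (b) gives
$$q_\infty(x_{i+1})\ge2^{-3bl}-2^{-5bl}\ge2^{-4bl}=2^{-bl_{i+1}}.$$
This completes the induction. Since every $x_i$ is negative, $c_0\sigma(l_0)=\sum_id_{l_i}\le g$. ∎

### D. Completing the proof

Take $g=1/4$ and $l_0$ large in Lemma 2. This shows that (6) implies (2). If $\gamma$ were bounded, then $d_l$ would eventually be constant, so (6) would hold while (2) fails. Hence $\gamma$ is unbounded and $d_l\to0$.

*Part (i).* Let $\kappa=32/c_0^2$, which exceeds both $2/c_0$ and $4/\beta$. If (6) fails, there are infinitely many $l$ with
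$$B(d_l)>2^{\beta l/4}\ge2^{\ell(\kappa d_l)/\kappa}.$$

If (6) holds, then so does (2), and $g=c_0\sigma(l)/2$ tends to zero as $l\to\infty$. We have $g\ge d_l/2$ and $c_0\sigma(l)>g$. So for large $l$, Lemma 2 forces
$$B(g)>\frac{g\,l\gamma_l}{8}\ge\frac{c_0^2\,l}{32g}\ge\frac{\ell^*(\kappa g)}{\kappa g}.$$

*Part (ii).* If $B(\Delta)\le\Delta^{-u}$ for small $\Delta$, then (6) holds. Lemma 2 with $g=d_l/2$ forces
$$(2\sqrt{\gamma_l}/c_0)^u\ge B(g)>c_0l/16.$$
Hence $\gamma_l\ge l^{1/u}$ for large $l$. ∎

**Remark 2.** In the policies of [1], the choice in epoch $l$ depends on at most $l\gamma_l$ samples of $e$. The computation in Lemma 1 shows that it is wrong with probability at least $\frac14\exp(-24\,l\gamma_lx^2)$ on one of $\nu_{x}$ and $\nu_{-x}$. Taking $x=\gamma_l^{-1/2}/10$ gives $B(x)\ge2^{l/2}$ for large $l$. Taking $x=(l\gamma_l)^{-1/2}$ gives regret $\Omega(2^l/\sqrt{l\gamma_l})$ in epoch $l$.

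## Appendix B. Proof of Theorem 2

The first $T$ slots lie in the first $\lceil\log T\rceil$ epochs, and a slot costs at most $M$. This gives the bound for exploration and communication.

We use Hoeffding's inequality: the mean of $n$ i.i.d. variables in $[0,1]$ deviates from its expectation by at least $z$ with probability at most $2\exp(-2nz^2)$.

### A. The policy $\mathtt{dE^3}$

A suboptimal choice in epoch $l$ requires $|\overline X_e(l)-\mu_e|\ge\Delta/(2M)$ for some edge. If $l\ge2\ell(\Delta/(2M))$, each edge has at least $2lM^2/\Delta^2$ samples, so this has probability at most $2MN\exp(-l)$. Multiply by $M2^l$, sum over $l$, and charge the earlier epochs in full. This proves (i).

### B. The audits

Define $Y_{e,s}$ for every edge and every $s\ge L$ from the rewards $S_e(t)$ in the slots named in step 4, whether or not the policy stores it. It is a mean of $2^s$ i.i.d. variables. Its first audit falls in epoch $4^{j(s)+1}\ge4s$, after stage $s$ ends. So a stored record misses none of its audits.

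**Lemma 3.** *The probability of a restart in epoch $l$ is at most $4Ll\exp(-l)$. The probability that some record held after step 3 of epoch $l$ has $|Y_{e,s}-\mu_e|>\varepsilon_s$ is at most $2Ll\exp(-l)$.*

*Proof.* There are at most $Ll$ relevant pairs $(e,s)$. Fix one, and define the events
$$I_j=\{|Y_{e,s}-\mu_e|\le\varepsilon_s-4\sigma_j\},\qquad H_j=\{|\overline X_e(4^{j+1})-\mu_e|\le2(\sigma_j-\sigma_{j+1})\}.$$
We have $\sigma_j-\sigma_{j+1}=\gamma_{4^j}^{-1/2}$, and $\overline X_e(4^{j+1})$ uses at least $3\cdot4^j\gamma_{4^j}$ samples. Hoeffding's inequality and (3) give
$$\mathbb P(H_j^c)\le2\exp(-4^{j+2}),\qquad\mathbb P(I_{j(s)}^c)\le2\exp(-4^{j(s)+1}).$$
On $H_j$, the triangle inequality shows that
$$I_j\ \Longrightarrow\ \text{test (4) passes in epoch }4^{j+1}\ \Longrightarrow\ I_{j+1}.$$

Suppose the record first fails in epoch $l=4^{j+1}$. If $j=j(s)$, then $I_j$ or $H_j$ fails. If $j>j(s)$, the record passed the previous audit, so $H_{j-1}$ or $H_j$ fails. In both cases the probability is at most $4\exp(-l)$.

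Suppose next that the record is held after step 3 of epoch $l$, with error above $\varepsilon_s$. If $l<4^{j(s)+1}$, then $I_{j(s)}$ fails. Otherwise the record passed the audit $j$ with $4^{j+1}\le l<4^{j+2}$, so $H_j$ fails. In both cases the probability is at most $2\exp(-l)$. ∎

### C. The policy $\mathtt{aE^3}$

Call an epoch $l\ge3L$ *bad* if there is a restart in $(l-2L,l]$, or if a record held after its step 3 has error above its $\varepsilon_s$. The series $\sum_ll\,2^l\exp(-l)$ converges. So by Lemma 3, the exploitation phases of bad epochs have total expected regret $O(ML4^L)$. Those of epochs $l<3L$ cost at most $M8^L$.

In any other epoch $l$, some stage $s\in(l-2L,l-L]$ has been completed since the last restart. In each stage $s'$ completed since that restart, the value of every active matching was estimated to within $M\varepsilon_{s'}$. So an optimal matching is still active, and every active matching has gap at most $4M\varepsilon_s$. This gap is zero if $4M\varepsilon_s<\Delta$.

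The exploitation regret up to time $T$ is therefore at most
$$O(ML8^L)+4^L\sum_{s\le\log T:\ 4M\varepsilon_s\ge\Delta}4M\varepsilon_s2^s.\tag{7}$$

Put $x=\Delta/(5M)$ and $\lambda=\ell^*(x/8)$. In (3), use the least $j$ with $4^j\ge\max\{s,\lambda\}$. This gives
$$\varepsilon_s\le x/2+4\sqrt{\max\{s,\lambda\}/2^s}.$$
Hence $4M\varepsilon_s\ge\Delta$ implies $2^s<64\max\{s,\lambda\}/x^2$. Since $\gamma_\lambda\ge64/x^2$ and $\gamma$ is polynomially bounded, $\log(1/x)=O(\lambda)$. So the largest such $s$, say $s_*$, satisfies $2^{s_*}=O(\lambda/x^2)$. If there is no such $s$, the sum in (7) is empty.

By (3), $\varepsilon_{s+1}\ge\varepsilon_s/\sqrt2$. Thus the terms $\varepsilon_s2^s$ grow geometrically, and $4M\varepsilon_{s_*}<\sqrt2\,\Delta$. The sum in (7) is then $O(\Delta2^{s_*})=O(M^2\lambda/\Delta)$, which proves (ii). ∎

## Appendix C. Proof of Theorem 3

Put $\theta=1-a=\delta/(2+2\delta)$.

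### A. Upper bounds

We have $\sigma(l)\le l^{-\delta/2}/(1-2^{-\delta})$, so Theorem 2(ii) gives the upper bound in (i).

For (ii), use in (3) the least $j$ with $4^j\ge\max\{s,2^{s/(1+\delta)}\}$. This gives $\varepsilon_s=O(2^{-\theta s})$. So (7) is $O(T^{1-\theta})$, uniformly over instances.

### B. Notation for the lower bounds

Let $\rho_r(\nu)$ be the expected gap of the assignment in exploitation phase $r$. Epoch $r$ ends at a time $T_r=O(2^r)$, and
$$2^r\rho_r(\nu)\le\mathcal R_\nu(T_r).\tag{8}$$
For large $l$, choose $s$ with $l\gamma_l/4<2^s\le l\gamma_l/2$. Let $E^e$ be the event that edge $e$ is not selected in exploitation phases $s+1,\dots,l$. On $E^e$, it is selected at most $2MNl\gamma_l$ times up to $T_l$. All limits below are as $l\to\infty$.

### C. Worst-case regret

Suppose $\sup_\nu\mathcal R_\nu(T)=o(T^{1-\theta})$. By (8), $\rho_r=o(2^{-\theta r})$ uniformly over instances.

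Let $g=c\gamma_l^{-1/2}$, where $48MNc^2=\frac\theta2\ln2$, and use the instances $\nu_{\pm g}$ of Appendix A. Both $g$ and $2^{-\theta s}$ have order $l^{-\delta/2}$. Hence
$$1-\mathbb P_{-g}(E^e)\le\sum_{r>s}\rho_r(\nu_{-g})/g=o(1).$$
Lemma 1 then gives $\mathbb P_g(E^e)\ge\frac142^{-\theta l/2}$. So $\rho_l(\nu_g)\ge\frac g42^{-\theta l/2}$, which contradicts $\rho_l=o(2^{-\theta l})$. This proves (ii).

### D. Dependence on $M$ and $N$

Let $h=\min\{M,\lfloor N/2\rfloor\}$. Call the edges $(i,j)$ with $i\le h<j$ *special*. There are $w=h(N-h)\ge MN/6$ of them. Put $c_1=1/(40\sqrt{MN})$ and $\Delta=c_1\gamma_l^{-1/2}$. Define a Bernoulli instance $\nu$ by these means:

- $1/2-\Delta$ on the special edges, and on $(i,1)$ for $i>h$;
- $3/4$ on $(1,i)$ and $(i,i)$ for $2\le i\le h$;
- $1/2$ on $(1,1)$, and on $(i,i)$ for $i>h$;
- zero on all other edges.

The identity is the unique optimal matching, with value $V=M/2+(h-1)/4$. If an assignment selects $X$ special edges, at most $\min\{h-1,h-X\}$ players have expected reward $3/4$. So its gap is at least
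$$\Delta X+(X-1)^+/4.\tag{9}$$

For a special edge $e=(i,j)$, let $\nu^e$ be $\nu$ with $\mu_e$ raised by $3\Delta$. Its unique optimal matching is obtained from the identity as follows. Move player $i$ to arm $j$, move player 1 to arm $i$ if $i\ne1$, and move player $j$ to arm 1 if $j\le M$. The value is at least $V+\Delta$, while assignments without $e$ have value at most $V$.

In all these instances, every matching has value either in $V+\Delta\mathbb Z$ or at most $V-1/4+2\Delta$. So they all have $\Delta_{\min}\ge\Delta$.

Suppose that $B(\Delta)\le2^{w+s-2}\Delta$ for arbitrarily large $l$. This bound is polynomial in $l$, so (1) and (8) give
$$\mathbb P_{\nu^e}(E^e)\le\rho_l(\nu^e)/\Delta\le2^{-l/2}.$$
Since $6\cdot2MNl\gamma_l\cdot9\Delta^2\le(l\ln2)/10$, Lemma 1 yields $\mathbb P_\nu(E^e)\le2^{-l/5}$ for every special edge. Let $X_r$ count the special edges selected in exploitation phase $r$. Then
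$$\sum_{r>s}\mathbb E_\nu X_r\ge w-o(1).\tag{10}$$

On the other hand, $s=O(\log l)$ and $\Delta^22^s=\Theta(l)$. So the first term of (1) contributes only $o(\Delta)$ to the bound on $\sum_{r>s}\rho_r(\nu)$ given by (8). In particular, $\rho_r(\nu)=o(1)$ for $r>s$. For the $w-1$ phases $s<r<s+w$, inequality (9) gives
$$\mathbb E_\nu X_r\le1+4\rho_r(\nu)=1+o(1).$$
For the remaining phases it gives
$$\sum_{r\ge s+w}\mathbb E_\nu X_r\le\sum_{r\ge s+w}\frac{\rho_r(\nu)}\Delta\le\frac{2B(\Delta)}{2^{s+w}\Delta}+o(1)\le\frac12+o(1).$$
The total is at most $w-\frac12+o(1)$, contradicting (10). Hence, for all large $l$,
$$B(c_1\gamma_l^{-1/2})>2^{w+s-2}\Delta\ge2^{w-4}c_1\,l^{1+\delta/2}.$$

Given a small $\Delta'$, take the largest $l$ with $c_1\gamma_l^{-1/2}\ge\Delta'$. Then $l\ge\frac12(c_1/\Delta')^{2/\delta}$. Since $B$ is nonincreasing, $B(\Delta')$ is at least a positive constant depending only on $\delta$ times
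$$2^{MN/6}(MN)^{-1-1/\delta}(\Delta')^{-1-2/\delta}.$$
This proves (i). ∎
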